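# Memory cost of intergroup cooperation and asymptotic optimality of group reputation under indirect reciprocity with a public record

Claude

*Autonomous unpublished manuscript*

## Abstract

Stereotypes are often explained as a way of saving memory. I determine how much memory indirect reciprocity between groups requires. In the model, $N$ players with time horizon $T$ play a donation game with benefit $b$ and cost $c$. They meet ingroup members with probability $r^{\rm in}$ and outsiders with probability $r^{\rm out}$. Cooperation is mistaken for defection with probability $\epsilon$. Personal reputations are free within groups, whereas behavior toward outsiders depends only on a $K$-bit public record of intergroup encounters. The content of the record and the social norm are arbitrary. Suppose that $br^{\rm in}<c$. To leading order for large $T$, cooperation arbitrarily close to full can be stable against single mutants only if $K$ is at least

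$$\frac{\epsilon\,k^2}{(1-\epsilon)r^{\rm out}}\,\frac{N\log_2T}{T},\qquad\text{where}\quad\frac{\arctan k}{k}=\frac{(b-c)r^{\rm in}}{c\,r^{\rm out}}.$$

For large groups and $\epsilon<r^{\rm in}$, this bound is attained, including the constant, by reputations shared by classes of order $T$ players. Under these conditions, no way of encoding the conduct of outsiders is asymptotically more economical than stereotyping. If the record is much smaller, every stable population with appreciable cooperation shows ingroup favoritism, whatever its social norm.

## 1. Introduction

Under indirect reciprocity, people help strangers because their conduct is remembered and affects how others treat them (Nowak and Sigmund, 1998, 2005; Ohtsuki and Iwasa, 2004). The memory that this requires grows with the population. People ease the burden by regarding the members of other groups as alike, a tendency called outgroup homogeneity (Ostrom and Sedikides, 1992).

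Masuda (2012) introduced this tendency into the theory of indirect reciprocity. His players know the personal reputations of ingroup members and one binary reputation for each other group. Searching through the second-order norms, he found that full cooperation requires

$$br^{\rm in}>c.\tag{1}$$

He inferred that, without group competition, group reputation does not enlarge the population in which indirect reciprocity can work. He also suggested that outgroup homogeneity may be favored because it is cognitively cheap, and left the analysis of this cost open.

Two questions arise. First, when Eq. (1) fails, how much must be remembered about outsiders for cooperation to extend to them? Second, is group reputation a good use of that memory? One could instead keep blacklists, audit a few individuals, or compress the history in some way that has no verbal description. Enumerating norms cannot answer these questions, because the form of the reputation is itself unknown.

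Later models have examined reputations shared within groups (Nakamura and Masuda, 2012; Kessinger et al., 2023), the evolution of stereotyping under cognitive costs (Stewart and Raihani, 2023; Kawakatsu et al., 2024), and stereotypes attached to strategies (Wei et al., 2026). Each specifies the kinds of reputation available to the players.

The closest general results come from economics and computer science. A coarse public signal cannot respond to many noisy individuals (Fudenberg et al., 1998; Al-Najjar and Smorodinsky, 2000). Sugaya and Wolitzky (2026) showed that cooperation fails if the per-capita capacity of the monitoring channel is much smaller than the discount rate, and proved a near converse. Their result identifies the scale $N/T$ for the information that arrives in each round. My concern is the information that is retained. Braverman et al. (2020) showed that computing the majority of a stream of random bits requires logarithmic memory, and I adapt their measure of information.

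I generalize Masuda's model by allowing an arbitrary public record of intergroup encounters and arbitrary personal reputations within groups. Assuming one-sided assessment errors and a long horizon, I bound from below the memory needed for nearly full cooperation to be stable against single mutants. For large groups, and errors rarer than ingroup encounters, I construct group reputations that match the bound with the same leading constant. I also show that a shortage of memory forces ingroup favoritism.

## 2. Methods

### 2.1. Model

#### 2.1.1. Population structure and the donation game

There are $N$ players, divided into two or more groups of equal size $m\ge2$. In every round, each player is a donor once. Her recipient is drawn uniformly from the rest of her group with probability $r^{\rm in}\in(0,1)$, and uniformly from the other groups with probability $r^{\rm out}=1-r^{\rm in}$. The draws are independent. Cooperation (C) costs the donor $c>0$ and gives the recipient $b>c$. Defection (D) has no cost or benefit.

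A player who earns $u_t$ in round $t$ has payoff $T^{-1}\sum_{t\ge0}(1-1/T)^tu_t$. I call $T>1$ the horizon.

Observers record each C as D independently with probability $\epsilon\in(0,1)$. A D is always recorded as D. All observers share the recorded action. The parameters $b$, $c$, $r^{\rm in}$ and $\epsilon$ are fixed throughout.

#### 2.1.2. Social norms

Everyone knows the *public record* $M$, which takes at most $2^K$ values. After each round, a fixed stochastic rule updates the record. The rule may use the old record, who met whom, and the prescribed and recorded actions in intergroup encounters. As in Masuda (2012), actions in ingroup encounters do not enter the record. No other structure is assumed.

Each group also keeps *personal reputations*, known to its members. They may take any finite number of values and are not counted in $K$. Their update rule may use the current reputations and everything that happened in the round. The two update rules form the social norm.

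#### 2.1.3. Action rule

The action rule gives the probability that C is prescribed in an encounter. Prescriptions are drawn independently for different donors. For an outgroup recipient, the probability depends only on $M$ and the identities of the two players. For an ingroup recipient, it may also depend on the group's personal reputations.

#### 2.1.4. Stability

I consider an action–norm pair together with a stationary distribution of the record and the personal reputations. The stationary frequencies of C in ingroup and intergroup encounters are denoted by $x^{\rm in}$ and $x^{\rm out}$.

The pair is *stable* if, starting from this distribution, no single player can increase her expected payoff by behaving differently. It is *strictly stable* if, in every state and encounter, a single departure from the prescription strictly lowers the donor's payoff. Strict stability implies stability by the one-shot deviation principle. The lower bounds below assume only stability, and the constructions are strictly stable.

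Two combinations of the parameters recur:

$$\alpha=\frac{(b-c)r^{\rm in}}{c\,r^{\rm out}},\qquad\Gamma=\frac{\epsilon}{(1-\epsilon)r^{\rm out}}.\tag{2}$$

Equation (1) is equivalent to $\alpha>1$.

### 2.2. Analysis methods

I choose the unit of payoff so that $cr^{\rm out}=1$. Then $br^{\rm out}=b/c$ and $b/c-(b-c)=1-\alpha$. I write $B=1+b/c$ and $x_+=\max(x,0)$. The symbol $\langle\cdot\rangle$ denotes the stationary expectation, averaged over the players.

#### 2.2.1. The threat carried by the record

The successive records $M_0,M_1,\ldots$ form a stationary Markov chain. Fix a player, and let $A$ indicate that she is prescribed C toward an outsider in round 0. Define

$$a(M)=E[A\mid M_0=M],\qquad\xi=A\,(\mathbf 1\{\text{she is recorded as D}\}-\epsilon).$$

Let $r^{\rm out}-q(M)$ be the expected number of donations that she receives from outsiders in a round with record $M$. Both $a$ and $q$ lie in $[0,r^{\rm out}]$.

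**Lemma 1.** *For each player there is a function $y$ of the record, with values in $[0,B]$, such that*

$$(T-1)\,E[y(M_1)-y(M_0)\mid M_0]=y-\hat J-bq,\tag{3}$$

*where the right-hand side is evaluated at $M_0$ and*

$$J=\frac{T-1}{\epsilon}E[\xi\,y(M_1)\mid M_0],\qquad\hat J=\min(J_+,ca)\in[0,1].$$

*If the pair is stable, then*

$$\langle(1-\alpha-y)_+\rangle\le c\,(1-r^{\rm in}x^{\rm in}-r^{\rm out}x^{\rm out}),\tag{4}$$

$$\langle\hat J\rangle\ge x^{\rm out}-\alpha x^{\rm in}.\tag{5}$$

*Proof.* The map

$$y\mapsto\frac{\hat J+bq+(T-1)E[y(M_1)\mid M_0]}{T}$$

is continuous and preserves the cube of functions with values in $[0,B]$. Brouwer's theorem gives a fixed point, which satisfies Eq. (3).

Because $\hat J$ lies between $J$ and $ca$, there is $p(M)\in[0,1]$ with $\hat J=(1-p)ca+pJ$. Consider a mutant who always defects within her group and disobeys a prescription to help an outsider with probability $p(M)$. Her behavior multiplies the probability of the round's public data by $1+p\xi/\epsilon$. It therefore adds $pJ/(T-1)$ to the expected next value of $y$. Her expected intergroup earnings in the round are $b/c-bq-(1-p)ca$. Thus Eq. (3) is the recursion that identifies her intergroup payoff as $b/c-y$. Her ingroup payoff is nonnegative.

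Let $U(M)$ be the player's expected payoff from conforming, given $M_0=M$. She can adopt the mutant behavior when $M_0=M$ and conform otherwise. Hence stability implies

$$U(M)\ge b/c-y(M)\tag{6}$$

whenever $M$ has positive probability. On the other hand, $U(M)$ is at most $b-c$ plus $c$ times her expected discounted frequency of defection. Averaging gives Eq. (4).

Finally, Eq. (3) gives $\langle y\rangle=\langle\hat J\rangle+(b/c)(1-x^{\rm out})$. Also, $\langle U\rangle=(b-c)(r^{\rm in}x^{\rm in}+r^{\rm out}x^{\rm out})$. Substituting both in the average of Eq. (6) gives Eq. (5). ∎

I call $y$ the *threat*. It is the loss that the record imposes on a player who ignores her own group. The quantity $\hat J$ is the incentive to cooperate that the record supplies.

#### 2.2.2. The memory needed to carry a threat

The following inequality is the main tool. It is proved in Appendix A.

**Lemma 2.** *Let $F$ be convex and twice continuously differentiable on $[0,B]$, and let $h=\sqrt{F''}$. Then*

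$$\frac{KT}{N\log_2T}\ge\Gamma\,\big\langle h(y)\hat J+F'(y)(y-\hat J-bq)\big\rangle-o(1).\tag{7}$$

*The error term tends to zero as $T\to\infty$, uniformly over populations and action–norm pairs.*

#### 2.2.3. Test functions

One family of functions serves for both the lower bound and the construction. For $\lambda>0$ and $\phi\ge0$, put $\tau(y)=\tan(\lambda(1-y)+\phi)$. Where $y\le1$ and the argument of the tangent lies in $(0,\pi/2)$, define

$$F'(y)=\frac{\lambda^3}{\tau(y)-\lambda(1-y)},\qquad h(y)=\frac{\lambda^2\tau(y)}{\tau(y)-\lambda(1-y)}.\tag{8}$$

The denominator is positive and has derivative $-\lambda\tau^2$. It follows that

$$F''=h^2,\qquad h-(1-y)F'=\lambda^2,\qquad yF'(y)=\lambda^2\ \text{ when }\ \tau(y)=\lambda.\tag{9}$$

## 3. Results

### 3.1. Minimum memory for full cooperation

When $\alpha<1$, the equation $\arctan k=\alpha k$ has a unique positive root $k$. Define

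$$K^*=\Gamma k^2\,\frac{N\log_2T}{T}.\tag{10}$$

**Theorem 1.** *Suppose that $br^{\rm in}<c$, and let $\gamma\in(0,1)$.*

*(a) There are $\eta>0$ and $T_0$ such that, for $T\ge T_0$ and every population, each stable pair with $x^{\rm in},x^{\rm out}\ge1-\eta$ has $K\ge(1-\gamma)K^*$.*

*(b) Suppose also that $\epsilon<r^{\rm in}$. For every $\eta>0$ and every sufficiently large $T$, there is $m_0$ with the following property. Every population with $m\ge m_0$ has a strictly stable pair with $x^{\rm in},x^{\rm out}\ge1-\eta$ and $K\le(1+\gamma)K^*$. In this pair, outsiders are judged by scores, each of which is shared by a class of order $T$ players.*

*Proof of (a).* Choose $\lambda\in(0,k)$ with $\lambda^2>(1-\gamma)k^2$, and set $\phi=\arctan\lambda-\alpha\lambda>0$. Define $F$ by Eq. (8) on $[1-\alpha,1]$. Extend it to $[0,B]$ by holding $h$ at its boundary value on each side.

Since $\tau(1-\alpha)=\lambda$ and $F'$ is increasing, Eq. (9) gives $yF'(y)\ge\lambda^2$ for $y\ge1-\alpha$. On the same range, $h+(y-1)F'\ge\lambda^2$. Indeed, equality holds up to $y=1$, and $h=\lambda^2$ beyond that point. Taking a convex combination of the two inequalities yields

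$$h(y)\hat J+F'(y)(y-\hat J)\ge\lambda^2\qquad(y\ge1-\alpha,\ 0\le\hat J\le1).$$

The left-hand side is Lipschitz in $y$. Therefore, on all of $[0,B]$ it is at least $\lambda^2-O((1-\alpha-y)_+)$. By Eq. (4) and $\langle q\rangle\le\eta$, the right-hand side of Eq. (7) is at least $\Gamma\lambda^2-O(\eta)-o(1)$. This exceeds $(1-\gamma)\Gamma k^2$ for small $\eta$ and large $T$. ∎

Part (b) is proved in Appendix B.

The cost vanishes continuously at Masuda's threshold, because $k^2\sim3(1-\alpha)$ as $\alpha\to1$. It rises steeply when the ingroup has little to offer, because $k^2\sim\pi^2/(4\alpha^2)$ as $\alpha\to0$.

### 3.2. A social norm that attains the minimum

The norm in Appendix B divides the work between insiders and outsiders. Insiders keep an account of each member's recorded defections, including those against outsiders. They occasionally expel a member from ingroup exchange. When $\alpha<1$, expulsion alone is too mild, and the record has to supply a further threat of $1-\alpha$.

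Outsiders supply this threat through a score of suspicion $Y$ attached to each class. They treat classes in three ways.

- **Low suspicion.** The class is not watched and needs almost no memory. Its score slowly rises, so watching eventually resumes.
- **Intermediate suspicion.** The recorded defections of all members are pooled in one score, which occupies about $\frac12\log_2T$ bits. The class has about $T/(\Gamma h(Y))$ members.
- **High suspicion.** The class is bad, and outsiders refuse to help its members. This state is rare when players conform.

Classes are re-formed from time to time. Because $h$ is increasing, outsiders draw finer distinctions among those whom they suspect more.

### 3.3. Ingroup favoritism when memory is scarce

**Theorem 2.** *(a) Every stable pair satisfies*

$$x^{\rm out}\le\alpha x^{\rm in}+\frac{b+c}{2c}\sqrt{\frac{KT}{\Gamma N\log_2T}}+o(1),\tag{11}$$

*where the error term tends to zero as $T\to\infty$, uniformly over populations and pairs.*

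*(b) Suppose that $\epsilon<r^{\rm in}$, $0<x<\min(\alpha,1)$ and $\eta>0$. For every sufficiently large $T$, and then every sufficiently large $m$, there is a strictly stable pair with $K=0$, $x^{\rm in}\ge1-\eta$ and $x^{\rm out}=x$.*

*Proof of (a).* Apply Lemma 2 to $F(y)=z^2(y-B/2)^2/2$, where $z\ge0$. Since $\hat J+bq\in[0,B]$,

$$(y-B/2)(\hat J+bq-y)\le B^2/16.$$

The right-hand side of Eq. (7) is thus at least $\Gamma(z\langle\hat J\rangle-z^2B^2/16)-o(1)$. Maximizing over increasingly fine finite sets of $z\in[0,8/B^2]$ gives $4\Gamma\langle\hat J\rangle^2/B^2-o(1)$. Equation (5) completes the proof. ∎

Part (b) is proved in Section B.7.

Consequently, if $K$ is much smaller than $N\log_2T/T$, then $x^{\rm out}\le\alpha x^{\rm in}+o(1)$. For $\alpha<1$, this is ingroup favoritism, and part (b) shows that the ratio $\alpha$ is sharp. For $\alpha\ge1$, under the conditions of part (b), nearly full cooperation needs no record.

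## 4. Discussion

### 4.1. Summary of the results

For long horizons, large groups and $\epsilon<r^{\rm in}$, the equality $br^{\rm in}=c$ marks the point at which a society must begin to remember outsiders. Masuda's threshold therefore extends from second-order norms to all norms in the present model that use negligible public memory per player.

Below the threshold, intergroup cooperation remains possible at the price given by Eq. (10). One bit of public memory supports about $T/(\Gamma k^2\log_2T)$ players, whereas a separate binary reputation for each outsider supports one. In this sense, group reputation does enlarge the cooperative population, and no other public record enlarges it further to leading order.

The results also bear on reducing ingroup bias. When memory is scarce and $br^{\rm in}<c$, no change of norm removes the bias while preserving cooperation, because Eq. (11) holds for all norms.

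### 4.2. Relationship to previous theory

Punishment by one's own group for offenses against outsiders is the ingroup policing of Fearon and Laitin (1996). Theorem 1 measures what must be added when policing is insufficient. My construction uses promised payoffs as in Abreu et al. (1990), and accounts resembling those of Möbius (2001). Keeping track of a deviator's payoff follows an idea of Fernandes and Phelan (2000).

The sum of conditional mutual informations in Section A.1 is a stationary version of the information cost of Braverman et al. (2020; see also Braverman et al., 2024). They bound, up to constant factors, the memory needed for specified computations. Here no computation is specified, because the norm may provide incentives by any means. The bound has to be derived from stability, and the exact constant also requires ruling out savings from rare, large punishments (Section A.4).

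### 4.3. Limitations

The results are asymptotic, and I have not estimated $T_0$ or $m_0$. They show that group reputation attains the minimum, but not that it is the only way to do so.

I count only the public record. Personal reputations and the complexity of the norm are free, observers are honest, and errors are one-sided. The lower bounds do not cover donors who base their treatment of outsiders on private information.

Finally, I do not model evolutionary dynamics or group mutants. The lower bounds remain valid if stability against group mutants is also demanded, but I do not claim that stability for the construction.

## Appendix A: Proof of Lemma 2

Write

$$\Lambda=\ln T,\qquad L=\Lambda/T,\qquad\kappa=K\ln2/N,\qquad v=r^{\rm out}\epsilon(1-\epsilon).$$

Then $\epsilon^2/v=\Gamma$, and the left-hand side of Eq. (7) is $\kappa/L$. Because the right-hand side is bounded, I may assume that $\kappa=O(L)$. All estimates are uniform over populations and pairs. Entropy $H$ and mutual information $I$ are measured in nats.

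### A.1. The information budget

Let $H_s=H(M_s\mid M_0)$. For $s\ge1$, stationarity and the Markov property give

$$I(M_s;M_1\mid M_0)=H_s-H_{s-1}.\tag{A1}$$

These numbers sum to at most $N\kappa$. By data processing, they are nonincreasing in $s$.

Let $V$ be a variable that depends on $M_0$ and round 0 only through $M_1$. Given $M_0$, the variables $\xi$ of different players are independent. Hence

$$\sum_{\rm players}I(V;\xi\mid M_0)\le I(V;M_1\mid M_0).$$

Given $M_0$, each $\xi$ has mean zero, variance at most $v$, and absolute value at most 1. Its log moment generating function at $f$ is therefore at most $vf^2e^{|f|}/2$. Apply the variational inequality for relative entropy to the law of $\xi$ given $(M_0,V)$. For any function $f$ of $(M_0,V)$, this gives

$$E[\xi f]\le I(V;\xi\mid M_0)+\tfrac v2E[f^2e^{|f|}].$$

Now let $f_s$ be functions of $(M_0,M_s)$, one for each player and each $s$ in a set of positive lags. Define $[f]=\sum_s\langle\xi f_s\rangle$ and $\|f\|^2=\sum_s\langle f_s^2\rangle$. Summing the preceding inequality, for $f$ and for $-f$, yields

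$$|[f]|\le\kappa+\tfrac v2e^{\sup|f|}\|f\|^2.\tag{A2}$$

I also need a version for independent continuations of the chain. Set

$$\nu=\lceil\Lambda^4\rceil,\qquad\ell=\lfloor T/\Lambda^2\rfloor,\qquad S=\lfloor T/\Lambda^8\rfloor.$$

Let $V_s$ consist of the endpoints of $\nu$ independent runs of length $\ell$, each started from $M_s$. As in Eq. (A1),

$$I(V_s;M_1\mid M_0)=H(V_s\mid M_0)-H(V_{s-1}\mid M_0).$$

Moreover, $H(V_S\mid M_0)\le\nu H_{S+\ell}$ and $H(V_0\mid M_0)=\nu H_\ell$. The monotonicity in Eq. (A1) now gives

$$\sum_{s=1}^SI(V_s;M_1\mid M_0)\le\nu(H_{S+\ell}-H_\ell)\le\frac{\nu S}{\ell}N\kappa.$$

Therefore, if the $f_s$ are functions of $(M_0,V_s)$ with $s\le S$, then

$$|[f]|\le O(\kappa/\Lambda^2)+\tfrac v2e^{\sup|f|}\|f\|^2.\tag{A3}$$

### A.2. The effect of one action persists

Write $y_s=y(M_s)$ and $\Delta_s=y_s-y_0$. Let $g=y-\hat J-bq$, which is bounded. Define a bounded function of $M_0$ by

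$$w=\frac\epsilon v\,h(y_0)\,\frac{\hat J}{J}\quad\text{if }J>0,\qquad w=0\quad\text{otherwise}.$$

Equation (3) and the definition of $J$ give

$$(T-1)\langle\xi w\Delta_s\rangle=\Gamma\langle h\hat J\rangle+\sum_{t=1}^{s-1}\langle\xi w\,g(M_t)\rangle.$$

For $s\le S$, apply Eq. (A2) to $f_t=wg(M_t)/(S\Lambda)$. It shows that the last sum is $O(\kappa S\Lambda+1/\Lambda)=o(1)$.

From now on the lags range over $\Lambda\le s\le S$, so that $\sum_s1/s=(1+o(1))\Lambda$. It follows that

$$[w\Delta_s/s]=L\big(\Gamma\langle h\hat J\rangle+o(1)\big).\tag{A4}$$

Fix $\zeta>0$. Choose a Lipschitz function $\chi$ with $|\chi(u)|\le|u|$, equal to $u$ for $|u|\le\zeta$ and to 0 for $|u|\ge2\zeta$. Put $\psi(u)=u-\chi(u)$. I bound the contributions of $\chi(\Delta_s)$ and $\psi(\Delta_s)$ to Eq. (A4) separately.

### A.3. Small changes of the threat

Stationarity and Eq. (3) imply

$$E\Delta_s^2=-2E[y_0\Delta_s]=O(s/T).\tag{A5}$$

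Let $W_s=F(y_s)-F(y_0)-F'(y_0)\Delta_s\ge0$ and $Q=-\langle F'(y)g\rangle$. For the same reasons,

$$\langle W_s\rangle=-\frac1{T-1}\sum_{t=0}^{s-1}\langle F'(y_0)g(M_t)\rangle=\frac sT\,(Q+o(1)).$$

In the last step, Eq. (A5) allows $F'(y_0)$ to be replaced by $F'(y_t)$.

Let $\omega$ be the largest change of $F''$ over a distance of at most $2\zeta$. Taylor's theorem gives

$$h(y_0)^2\chi(\Delta_s)^2\le2W_s+\omega\Delta_s^2.$$

Apply Eq. (A2) to $f_s=w\chi(\Delta_s)/s$, whose supremum is $O(1/\Lambda)$. The result is

$$[w\chi(\Delta_s)/s]\le\kappa+L\big(\Gamma Q+O(\omega)+o(1)\big).\tag{A6}$$

The constant in $O(\omega)$ does not depend on $\zeta$.

### A.4. Large changes of the threat

Let $\tilde\Delta_s$ be the average of $y$ over the $\nu$ records in $V_s$, minus $y_0$. By Eq. (3), its mean given $(M_0,M_s)$ is $\Delta_s+O(\Lambda^{-2})$. Hoeffding's inequality then gives

$$P\big(|\tilde\Delta_s-\Delta_s|>1/\Lambda\big)=o(T^{-2}).$$

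Outside this exceptional event, $\psi(\Delta_s)$ and $\psi(\tilde\Delta_s)$ both vanish unless $|\Delta_s|\ge\zeta/2$. By Eq. (A5), the latter has probability $O(s/T)$. Hence

$$E\,\psi(\tilde\Delta_s)^2=O\Big(\frac sT\Big),\qquad E\big(\psi(\Delta_s)-\psi(\tilde\Delta_s)\big)^2=O\Big(\frac{s}{T\Lambda^2}\Big).$$

First, apply Eq. (A3) to $f_s=w\psi(\tilde\Delta_s)/(s\Lambda)$. Both terms on its right-hand side are $O(L/\Lambda^2)$. Thus

$$[w\psi(\tilde\Delta_s)/s]=O(L/\Lambda).$$

Second, apply Eq. (A2) to

$$f_s=\frac{\Lambda w}{s}\,E\big[\psi(\Delta_s)-\psi(\tilde\Delta_s)\mid M_0,M_s\big].$$

Here $\sup|f|=O(1)$ and $\|f\|^2=O(L)$. Because $V_s$ and $\xi$ are independent given $(M_0,M_s)$, I obtain

$$\big[w\big(\psi(\Delta_s)-\psi(\tilde\Delta_s)\big)/s\big]=O(L/\Lambda).$$

Together, the two estimates give $[w\psi(\Delta_s)/s]=o(L)$. Equations (A4) and (A6) therefore yield

$$\kappa/L\ge\Gamma\big(\langle h\hat J\rangle-Q\big)-O(\omega)-o(1).$$

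Letting $T\to\infty$ and then $\zeta\to0$ proves Lemma 2. ∎

## Appendix B: Construction of the stable action–norm pairs

Sections B.1–B.6 prove Theorem 1(b). I choose the parameters in the order

$$e,\quad\bar\beta,\quad(\zeta,\,1/Z),\quad\delta,\quad1/T,\quad1/m.$$

Each is positive and sufficiently small given its predecessors, and $Z$ is an integer. Constants in estimates involving $\delta$ may depend on the earlier parameters. Constants in $O(\bar\beta)$, $O(\zeta)$ and $O(1/Z)$ depend only on $e$ and the model parameters. *Rounding* always means unbiased random rounding to one of the two neighboring grid points.

Let $\lambda>0$ solve $\arctan\lambda=(\alpha-4e)\lambda$, with $e$ so small that $\lambda^2<(1+\gamma)k^2$. Use Eq. (8) with $\phi=0$, and put $y_*=1-\alpha+4e$. Then

$$y_*F'(y_*)=\lambda^2,\qquad h(y)\sim\frac3{(1-y)^2}\quad(y\to1).$$

### B.1. Group reputations

Divide each group into *blocks* of $\lceil\delta^{-5}\rceil$ *cells*, each cell having $\lfloor\delta T\rfloor$ players. Leftover players are treated in Section B.6. A *class* is a set of cells in one block that share a score $Y$.

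The coarse grid is $\delta^3\mathbb Z$. The fine grid refines it and has mesh of order $T^{-1/2}/\ln T$. Scores lie in an interval whose endpoints are the coarse grid points nearest to $y_*-2\delta$ and $1-\zeta+\delta$.

At the end of each round, each block is independently *regrouped* with probability $1/(\delta^4T)$. Each cell's score is then rounded to the coarse grid and stored as its *anchor* $\bar Y$. All cells become *regular*, and classes are formed as follows.

- A cell with $\bar Y<y_*$ is a *dormant* class by itself.
- Cells with a common anchor $\bar Y\ge y_*$ are bundled into classes of $\lceil1/(\Gamma\delta h(\bar Y))\rceil$ cells. At most one class per anchor is incomplete.

If $|Y-\bar Y|>\delta$ at some later time, the cells concerned become *irregular* until the next regrouping. Each irregular cell is a nondormant class by itself.

A class is *bad* if $Y>1-\zeta$. It is *unwatched* if it is dormant or $Y<y_*-\delta$. Otherwise it is *watched*. Set $d=b/c$, $0$ and $1$ in these three cases, respectively. A donor is prescribed C toward an outsider exactly when the outsider's class is not bad.

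For a watched class, sum the variables $\xi$ of its members in the current round. Truncate the sum to $[-T^{2/3},T^{2/3}]$, and subtract the mean that the truncated sum has under conformity, given the prescriptions. Call the result $X$. For other classes set $X=0$. The score is updated to

$$Y+\frac{Y-d}{T-1}+\frac{cX}{(1-\epsilon)(T-1)}.$$

It is then rounded, to the coarse grid if the class is dormant and to the fine grid otherwise. For large $T$, scores remain in the stated interval: watched scores move by $o(1)$, unwatched scores move upward, and bad scores move downward.

In Sections B.2–B.5, I study one block in a fixed environment $\beta\in[0,\bar\beta]^3$. In this environment, a fraction $\beta_1$ of outsiders are bad, a fraction $\beta_2$ of the ingroup give no ingroup help, and a fraction $\beta_3$ of the ingroup are denied it. Thus $a=r^{\rm out}(1-\beta_1)$ and $ca=1-\beta_1$.

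Let $Y'$ be a player's next score, after any regrouping. Given the current state, $|Y'-Y|\le3\delta^3$ and

$$(T-1)E[Y'-Y]=Y-d,\qquad T\,E(Y'-Y)^2\le\frac1{h(Y)}+O(\delta).\tag{B1}$$

To check the second estimate, note that the noise term of a class of $n$ players has variance at most $n\Gamma/(T-1)^2$. Fine rounding adds $o(1/T)$, rounding of a dormant score adds $O(\delta^3/T)$, and regrouping adds $O(\delta^2/T)$. For a dormant class, the term $1/h(Y)$ can be omitted.

### B.2. Entropy of a block

Consider any stationary distribution of the block's public state.

First, irregular cells are rare. Consider the quantity that equals $(Y-\bar Y)^2$ for a regular cell and $\delta^2$ for an irregular one. Its expected increase before regrouping is $O(1/T)$ per round, with a constant independent of $\delta$. It is reset to zero with probability $1/(\delta^4T)$. Its stationary mean is therefore $O(\delta^4)$, so a cell is irregular with probability $O(\delta^2)$.

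Assign each player a charge $p$. For a dormant cell, $p=0$. Otherwise $p=T/(2\Gamma n)$, where $n$ is the cell size if the cell is irregular, and the size of a complete class with her anchor if it is regular. In the last case, $p\le h(Y)/2+O(\delta)$.

For regular cells, Taylor's theorem and Eq. (B1) give

$$p+(T-1)E[F(Y')-F(Y)]\le\lambda^2+O(\delta).\tag{B2}$$

Indeed, for a dormant cell the left-hand side is at most $YF'(Y)+O(\delta)$, and $Y=y_*+O(\delta)$. Any other regular cell has $d\ge1$. The left-hand side is then at most $h-(1-Y)F'+O(\delta)$, and Eq. (9) applies. For irregular cells, the left-hand side is $O(1/\delta)$. Taking stationary expectations shows that $Ep\le\lambda^2+O(\delta)$.

A block has $O(\delta^{-3})$ incomplete classes and about $\delta^{-4}T$ players. The expected number of fine scores per player is thus at most $(2\Gamma\lambda^2+O(\delta))/T$. Each fine score takes $T^{1/2+o(1)}$ values. The rest of the block's public state takes a number of values independent of $T$. Hence the entropy of this state, in bits per player, is at most

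$$\big(\Gamma\lambda^2+O(\delta)+o(1)\big)\frac{\log_2T}{T}.\tag{B3}$$

### B.3. Bad classes are rare

Define

$$\Phi(Y)=\Phi_0+\frac{b}{2\zeta(b-c)}(Y-1+2\zeta)_+^2.$$

I claim that $\Phi_0=O(\zeta)$ can be chosen so that, in every state,

$$\sigma:=T\Phi(Y)-(T-1)E\Phi(Y')-\frac bc\mathbf 1\{\text{bad}\}\ge0.\tag{B4}$$

Expand $(T-1)E[\Phi(Y')-\Phi(Y)]$ using Eq. (B1). The first-order term is $\Phi'(Y)(Y-d)$. It is never positive, and it is at most $-b/c$ for a bad class. The remainder vanishes unless $Y\ge1-3\zeta$. In that range $1/h(Y)=O(\zeta^2)$, so the remainder is $O(\zeta)$ for small $\delta$. This proves the claim.

The function $\sigma$ is bounded independently of $T$. Averaging Eq. (B4) over a stationary distribution gives

$$P(\text{bad})=O(\zeta),\qquad E\sigma=O(\zeta).\tag{B5}$$

### B.4. Personal reputations

Because $\epsilon<r^{\rm in}$, I can fix $c'>c$ such that $c'\epsilon/(1-\epsilon)<cr^{\rm in}/r^{\rm out}$.

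Within her group, a player is either an *outcast* or a *member* with debt $z\in\{0,\ldots,Z\}$. A member is *resting* if $z\le\lceil c'\epsilon/(1-\epsilon)\rceil$. In an ingroup encounter, C is prescribed exactly when the donor is a nonresting member and the recipient is a member.

In a class that is not bad, a nonresting member's expected earnings per round are

$$\bar u=b/c-ca+br^{\rm in}(1-\beta_2)-cr^{\rm in}(1-\beta_3).$$

Resting adds $u_{\rm r}=cr^{\rm in}(1-\beta_3)$. An outcast earns $b/c-ca$. In each case, belonging to a bad class subtracts $b/c$.

I will arrange that the payoffs of members and outcasts are

$$U_{\rm M}(Y,z)=\bar u-\Phi(Y)-\frac z{T-1},\qquad U_{\rm O}(Y)=b/c-Y+e.$$

Since $\bar u=b/c-(1-\alpha)+O(\bar\beta)$ and $Y\ge y_*-3\delta$, the difference $G=U_{\rm M}-U_{\rm O}$ is bounded and at least $e$.

**Members.** Let $\xi^\circ=\mathbf 1\{\text{recorded as D}\}-\epsilon$ if C was prescribed toward any recipient, and let $\xi^\circ=0$ otherwise. Put

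$$\tilde z=z+\frac{c'\xi^\circ}{1-\epsilon}+\frac{u_{\rm r}A}{a}\mathbf 1\{\text{resting}\},\qquad f=(\tilde z-Z)_++\sigma+\frac z{T-1}.$$

For a nonresting member, $\tilde z\ge0$ by the definition of resting. For a resting member, $\tilde z\ge0$ because $u_{\rm r}/a\ge c'\epsilon/(1-\epsilon)$ when $\bar\beta$ is small.

The new debt $z'$ is $\min(\tilde z,Z)$, rounded to an integer. The member then becomes an outcast with probability $f/((T-1)G(Y',z'))$. This lottery lowers her expected next value by exactly $f/(T-1)$.

**Outcasts.** Let $c^\circ=0$ in a watched class and $c^\circ=c$ otherwise. Put

$$R=\frac{c^\circ+e/2}{1-\epsilon}\,A\,\mathbf 1\{\text{recorded as C}\}+e-\frac{ae}2-\beta_1\mathbf 1\{\text{watched}\}.$$

For $\bar\beta\le e/4$, this is at least $e/4$. The outcast becomes a member with debt $Z$ with probability $R/((T-1)G(Y',Z))$. Both lottery probabilities are $O(1/T)$, so they are valid for large $T$.

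**Payoffs.** Let $u$ denote the expected earnings in the current round, and let $U'$ be the next value of $U_{\rm M}$ or $U_{\rm O}$, whichever applies. For a member,

$$(T-1)EU'=(T-1)\big(\bar u-E\Phi(Y')\big)-E\tilde z-\sigma-\frac z{T-1},$$

where $E\tilde z=z+u_{\rm r}\mathbf 1\{\text{resting}\}$. For an outcast,

$$(T-1)EU'=(T-1)\big(b/c+e-EY'\big)+ER,$$

where $ER=e+ca-\mathbf 1\{\text{watched}\}$. Substituting Eq. (B4) in the first case and Eq. (B1) in the second gives

$$TU=u+(T-1)EU'.\tag{B6}$$

Thus $U_{\rm M}$ and $U_{\rm O}$ are the actual payoffs.

**Incentives.** On the scale of Eq. (B6), disobeying a prescription of C saves $c$. The loss is larger in every case.

- For a member, $E\tilde z$ rises by $c'$. Also, $E\Phi(Y')$ does not fall, because $\Phi$ is nondecreasing and a recorded D cannot lower the distribution of $Y'$.
- For an outcast in a class that is not watched, $ER$ falls by $c+e/2$.
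- For an outcast in a watched class, $ER$ falls by $e/2$ and $(T-1)EY'$ rises by $c-o(1)$. Here the truncation matters only with probability $o(1)$, by Chebyshev's inequality.

Cooperating when D is prescribed costs $c$ and changes no reputation. Every departure is therefore strictly unprofitable.

### B.5. A self-consistent environment

The full state of a block, including personal reputations, is a finite Markov chain. Its transition matrix $P_\beta$ is continuous in $\beta$.

For a distribution $\mu$ of this state, take the expected fractions of players who are bad, who are resting or outcast, and who are outcast. Cap each at $\bar\beta$, and call the result $\beta(\mu)$. Brouwer's theorem gives a distribution with $\mu=\mu P_{\beta(\mu)}$. I show that none of the caps binds.

Equation (B5) bounds the fraction of bad players. For the other fractions, assign debt $Z$ to outcasts. The expected change of $(Z-z)^2$ in a round is at most

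$$O(1)-2(Z-z)u_{\rm r}\mathbf 1\{\text{resting}\}.$$

Stationarity therefore gives $P(\text{resting})=O(1/Z)$. Stationarity of $z$ gives

$$E[(\tilde z-Z)_+\mathbf 1\{\text{member}\}]=u_{\rm r}P(\text{resting})+O(Z/T),$$

where the last term accounts for expulsions. With Eq. (B5), this yields

$$E[f\,\mathbf 1\{\text{member}\}]=O(\zeta+1/Z)+o(1).$$

In the stationary state, expulsions balance readmissions. Since $e\le G=O(1)$ and $R\ge e/4$, it follows that $P(\text{outcast})=O(\zeta+1/Z)+o(1)$.

All three fractions are thus below $\bar\beta$. From now on, I fix $\mu$ and the rules corresponding to $\beta=\beta(\mu)$. They reproduce their own environment.

### B.6. Finite populations

Suppose that each group contains $n$ complete blocks. The leftover players, fewer than one block per group, are never prescribed to help and are never helped. Their actions are ignored, so they strictly prefer D.

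For each block state $s$, choose an integer quota $n_s$. The quotas sum to $n$, vanish outside the support of $\mu$, and satisfy $n_s/n\to\mu(s)$. The states of the population are those in which every group meets these quotas.

After the updates described above, restore the quotas in each group in two steps.

1. For each public block state that exceeds its total quota, choose the surplus blocks uniformly at random. Move them to public states with vacancies.
2. Among blocks with the same public state, do the same for the personal reputations.

The first step uses no personal reputations or ingroup actions. The resulting norm therefore belongs to the class defined in Section 2.1.

Keep $T$ fixed and let $n\to\infty$. In every population state, the environment tends to $\beta$. Before the quotas are restored, blocks move independently, with transition probabilities tending to $P_\beta$. Because $\mu P_\beta=\mu$, the law of large numbers shows that the surpluses in a given group are $o(n)$ in probability. Every state in the support of $\mu$ has a quota of order $n$. Hence the probability that a given block is moved tends to zero.

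This remains true after conditioning on one player's encounter and action. In particular, her defection produces only recorded outcomes that also occur under conformity, so it does not lead outside the support of $\mu$. All these estimates are uniform over states and over the number of groups.

Equation (B6) now holds up to a uniform error that tends to zero. Since $T$ is fixed, the actual payoffs converge uniformly to $U_{\rm M}$ and $U_{\rm O}$. The strict inequalities in Section B.4 persist, so the pair is strictly stable for large $n$.

In every state, the frequencies of outgroup and ingroup cooperation tend to $1-\beta_1$ and $(1-\beta_2)(1-\beta_3)$. For $\bar\beta\le\eta/3$ and large $n$, any stationary distribution therefore has $x^{\rm in},x^{\rm out}\ge1-\eta$.

Finally, the number of public states of one group is a multinomial coefficient. It is at most $2^{nH_n}$, where $H_n$ is the entropy, in bits, of the public quotas divided by $n$. As $n\to\infty$, $H_n$ tends to the entropy of the public part of $\mu$. Equation (B3) and $\lambda^2<(1+\gamma)k^2$ give $K\le(1+\gamma)K^*$. This proves Theorem 1(b). ∎

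### B.7. The case of an empty record

To prove Theorem 2(b), prescribe C toward every outsider with probability $x$, and let each player be a block. Use Section B.4 with $Y=\Phi=\sigma=\beta_1=0$, with $a=xr^{\rm out}$, and with everyone unwatched. Replace the outgroup benefit $b/c$ by $xb/c$ in the earnings and in $U_{\rm O}$.

Then

$$G=\alpha-x-e+O(\bar\beta)+o(1).$$

For $e=(\alpha-x)/3$ and small $\bar\beta$, this is at least $e$. The payoff identities and incentive inequalities are unchanged. Sections B.5 and B.6 apply with quotas on personal reputations only. The resulting pair is strictly stable and has $K=0$, $x^{\rm out}=x$ and $x^{\rm in}\ge1-\eta$. ∎

## References

Abreu, D., Pearce, D., Stacchetti, E., 1990. Toward a theory of discounted repeated games with imperfect monitoring. Econometrica 58, 1041–1063.

Al-Najjar, N. I., Smorodinsky, R., 2000. Pivotal players and the characterization of influence. J. Econ. Theory 92, 318–342.

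Braverman, M., Garg, S., Li, Q., Wang, S., Woodruff, D. P., Zhang, J., 2024. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283.

Braverman, M., Garg, S., Woodruff, D. P., 2020. The coin problem with applications to data streams. In: Proc. 61st IEEE Symposium on Foundations of Computer Science.

Fearon, J. D., Laitin, D. D., 1996. Explaining interethnic cooperation. Am. Polit. Sci. Rev. 90, 715–735.

Fernandes, A., Phelan, C., 2000. A recursive formulation for repeated agency with history dependence. J. Econ. Theory 91, 223–247.

Fudenberg, D., Levine, D. K., Pesendorfer, W., 1998. When are nonanonymous players negligible? J. Econ. Theory 79, 46–71.

Kawakatsu, M., Michel-Mata, S., Kessinger, T. A., Tarnita, C. E., Plotkin, J. B., 2024. When do stereotypes undermine indirect reciprocity? PLoS Comput. Biol. 20, e1011862.

Kessinger, T. A., Tarnita, C. E., Plotkin, J. B., 2023. Evolution of norms for judging social behavior. Proc. Natl. Acad. Sci. USA 120, e2219480120.

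Masuda, N., 2012. Ingroup favoritism and intergroup cooperation under indirect reciprocity based on group reputation. arXiv:1205.2825.

Möbius, M., 2001. Trading favors. Working paper, Harvard University.

Nakamura, M., Masuda, N., 2012. Groupwise information sharing promotes ingroup favoritism in indirect reciprocity. BMC Evol. Biol. 12, 213.

Nowak, M. A., Sigmund, K., 1998. Evolution of indirect reciprocity by image scoring. Nature 393, 573–577.

Nowak, M. A., Sigmund, K., 2005. Evolution of indirect reciprocity. Nature 437, 1291–1298.

Ohtsuki, H., Iwasa, Y., 2004. How should we define goodness? Reputation dynamics in indirect reciprocity. J. Theor. Biol. 231, 107–120.

Ostrom, T. M., Sedikides, C., 1992. Out-group homogeneity effects in natural and minimal groups. Psychol. Bull. 112, 536–552.

Stewart, A. J., Raihani, N., 2023. Group reciprocity and the evolution of stereotyping. Proc. R. Soc. B 290. arXiv:2205.12652.

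Sugaya, T., Wolitzky, A., 2026. Repeated games with many players. Theor. Econ., forthcoming (version of April 2026).

Wei, M., Wang, X., Zhu, W., Liu, L., Zheng, H., Fu, F., Tang, S., 2026. Stereotyping by strategy standing diversifies cooperation patterns in indirect reciprocity. arXiv:2606.05591.
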